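# Deciding Linearizability of Highly Expressive Datalog Fragments

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recursion is the kind of recursion that SQL supports, and it can be evaluated in nondeterministic logarithmic space. Whether a Datalog query has an equivalent linear program is undecidable. Bourhis, Krötzsch, and Rudolph determined the complexity of containment for nested monadic and nested guarded queries, and proposed rewritability as the next problem to study.

We show that it is decidable whether a nested guarded query is equivalent to a linear Datalog query, with no bound on the arity or size of the latter, and that a rewriting can be computed. The same holds for every Datalog query that is supplied with an equivalent formula of guarded second-order logic. We also show that a linearizable nested guarded query always has a nested *linear guarded* rewriting, and likewise in the monadic case. Unrestricted linear recursion can thus be traded for nesting. No fixed nesting depth suffices, even for monadic Datalog, and the decision problem is non-elementary for unbounded depth.

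## 1 Introduction

A containment test lets an optimizer verify a rewriting that it has already found. It does not tell the optimizer whether a better query exists. One of the most useful improvements is to remove *non-linear* recursion, that is, rules with several recursive atoms in their body. Linear Datalog (LinDlog) has NLogSpace data complexity and corresponds to the recursion of SQL:1999, whereas even monadic Datalog is P-complete.

For full Datalog, the existence of a linear rewriting is undecidable [15]. Restricting the input does not remove the difficulty, because the rewriting still ranges over all linear programs. Even testing one candidate is undecidable: containment of a path query in a linear program subsumes universality of linear context-free grammars. Several lines of work bear on the problem.

**Flag & Check Queries.** Monadically defined queries (MQ) and their nested version (MQ⁺) extend monadic Datalog (MDlog) and conjunctive regular path queries [19]. Bourhis, Krötzsch, and Rudolph [8] generalized them to nested guarded queries (GQ⁺), which also subsume frontier-guarded Datalog (GDlog). They introduced the linear fragments LinMQ⁺ and LinGQ⁺ and analyzed containment for all of these languages. Their paper closes by asking about the existence of containing or equivalent queries of a prescribed type.

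**Second-Order Logic and Boundedness.** Containment of Datalog in a query of guarded second-order logic (GSO) is decidable by Courcelle's method [12]. The queries expressible in both formalisms are studied in [7]. Whether recursion can be removed altogether is decidable for monadic Datalog [11] and for guarded fixpoint logics with parameters [5]. Blumensath, Otto, and Weyer [6], building on Colcombet and Löding [10], decide boundedness of monadic second-order (MSO) inductions on trees.

**Linear Rewritings.** Afrati and Cosmadakis [1] showed that some Datalog queries are not linearizable, and sufficient conditions are given in [2]. The closest published result that we know is due to Lutz and Sabellek [18]. They decide linearizability of conjunctive queries under $\mathcal{EL}$ ontologies by examining the pathwidth of minimal tree-like instances, and show that the non-linearizable queries are P-hard. For constraint satisfaction, Dalmau [13] related linear Datalog to obstructions of bounded pathwidth. Larose and Tesson [17] conjectured an algebraic criterion under which a finite template solved by Datalog is again either linearizable or P-hard.

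Neither approach extends to flag & check queries. Linear monadic queries can have minimal instances of unbounded pathwidth (Example 3). There is also a non-linearizable MQ that is LogCFL-complete, and hence not P-hard unless LogCFL = P (Proposition 2). We use a structural argument instead, and obtain the following results.

- Given an arbitrary Datalog query $P$ and a GQ⁺ query $Q$, we decide whether some linear Datalog query $L$ satisfies $P\sqsubseteq L\sqsubseteq Q$, and compute one if so (Theorem 3). The query $Q$ may also be any GSO formula that is preserved under homomorphisms. The case $P\equiv Q$ is linearizability.
- We prove that $\mathsf{GQ}^+\cap\mathsf{LinDlog}=\mathsf{LinGQ}^+$ and $\mathsf{MQ}^+\cap\mathsf{LinDlog}=\mathsf{LinMQ}^+$ (Theorem 4). The linear fragments of [8] therefore express *all* linearizable queries of their parent languages.
- We show that linearizable monadic Datalog queries require arbitrarily deep nesting, so that both linear nesting hierarchies are strict (Theorem 10). Deciding linearizability at nesting depth $k$ is $k$ExpSpace-hard (Theorem 11).

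The main tool is Lemma 7. A linear program behaves like $p$ pebbles that move freely over an expansion tree. We replace them by nested walks that each move a single pebble, with nesting depth linear in $p$. The unknown number of variables of a rewriting thereby becomes the number of stages of one fixed monadic induction, whose boundedness is decidable. Proofs omitted from the main text are in the appendix.

## 2 Preliminaries

**Databases and Queries.** We fix a finite signature of EDB predicates. Database instances $\mathcal I$ have a finite, nonempty domain. For Datalog queries, admitting infinite instances would change neither containment ($\sqsubseteq$) nor equivalence. Bold letters denote tuples. A *conjunctive query* (CQ) is built from EDB atoms, equalities, and $\top$ using $\wedge$ and $\exists$.

A *Datalog query* is a finite set of rules, each with one IDB atom as its head, together with a goal predicate. Head variables that are missing from the body range over the domain. The query is *linear* if no body contains two IDB atoms.

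**Nested Queries.** We recall the languages of [8]. A *flag & check program* (FCP) of arity $m$ is a set of rules $\mathbb P$ that may use special constants $\lambda_1,\dots,\lambda_m$, called *flags*, and a nullary predicate $\mathsf{hit}$. It holds for $\mathbf a$ if $\mathsf{hit}$ is derived when $\boldsymbol\lambda$ is interpreted as $\mathbf a$. A *flag & check query* has the form $\exists\mathbf y.\mathbb P(\mathbf z)$. An ordinary FCP has depth 1. An FCP of depth $k+1$ may also use FCPs of depth at most $k$ as body atoms. These *subqueries* do not count as IDB atoms.

A rule is *monadic* if its head has at most one argument. It is *guarded* if it is monadic, or its head has no variables, or one EDB atom of its body contains all head variables. Monadic and guarded rules give the languages $\mathsf{MQ}^k$ and $\mathsf{GQ}^k$ of depth $k$. Requiring all programs to be linear gives $\mathsf{LinMQ}^k$ and $\mathsf{LinGQ}^k$. A superscript $+$ denotes the union over all $k$. We compare languages by the queries they express.

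A nested query is translated to Datalog as follows. The flags of each FCP become *flag variables*, which are appended to all IDB atoms of that FCP, including $\mathsf{hit}$. A subquery atom becomes an atom for the subquery's $\mathsf{hit}$ predicate. Linear Datalog is closed under nesting [8, Theorem 1], so a nested query whose programs are all linear can be translated to LinDlog.

We make two simplifications. First, rule bodies may contain equalities, since the linear monadic FCP $\{\to U(\lambda_1),\ U(\lambda_2)\to\mathsf{hit}\}$ defines equality. Second, queries have no constants other than flags. A constant can be treated as an additional answer variable, or as a flag handed down to all subqueries, and substituted back at the end. A constant that occurs only in a rewriting can be quantified away.

**Recognizable Queries.** Let $\mathrm{CQ}_K$ be the set of CQs over the variables $z_1,\dots,z_K$, which may be quantified repeatedly. Their syntax trees use a finite ranked alphabet.

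**Definition 1.** An $m$-ary query $Q$ is *recognizable* if, given $K\ge m$, one can compute a deterministic bottom-up tree automaton that accepts a formula $\varphi[z_1,\dots,z_m]\in\mathrm{CQ}_K$ exactly if $\varphi\sqsubseteq Q$. As an input, such a query is represented by this procedure.

We view GSO as first-order logic with quantification over sets of elements and sets of facts [16]. The following is essentially Courcelle's argument [12].

**Proposition 1.** *Every GSO formula that is preserved under homomorphisms, and every GQ⁺ query, effectively defines a recognizable query.*

## 3 Linear Rewritings

**Definition 2.** A *linear interpolant* for queries $P$ and $Q$ is a LinDlog query $L$ with $P\sqsubseteq L\sqsubseteq Q$. A query is *linearizable* if it is equivalent to a LinDlog query.

In our examples, a *binary tree* is an instance in which every inner node has one $\mathsf{left}$ child and one $\mathsf{right}$ child, and $\mathsf{leaf}$ holds exactly at the leaves.

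**Example 1.** The monadic query $\mathsf{Tree}[x]$ has the goal predicate $U$ and the rules

$$\mathsf{leaf}(x)\to U(x),\qquad \mathsf{left}(x,y)\wedge\mathsf{right}(x,z)\wedge U(y)\wedge U(z)\to U(x).$$

It is not linearizable [1, 18]; see also Lemma 12.

**Example 2.** The monadic query $\mathsf{Tree}_j[x]$ has the goal predicate $U_j$, the rules $\mathsf{leaf}(x)\to U_i(x)$ for $0\le i\le j$, and the rules

$$\mathsf{left}(x,y)\wedge\mathsf{right}(x,z)\wedge U_i(y)\wedge U_{i-1}(z)\to U_i(x)\qquad(1\le i\le j).$$

The program is not linear. Treating $U_{i-1}$ as a subquery shows that the query is in LinMQ⁺.

**Example 3.** Let $\mathsf{Tour}[x]$ be given by the following linear monadic FCP.

$$\begin{aligned}
&\to \mathit{Down}(\lambda_1)\\
\mathit{Down}(x)\wedge\mathsf{left}(x,y)&\to \mathit{Down}(y)\\
\mathit{Down}(x)\wedge\mathsf{leaf}(x)&\to \mathit{Up}(x)\\
\mathit{Up}(y)\wedge\mathsf{left}(x,y)\wedge\mathsf{right}(x,z)&\to \mathit{Down}(z)\\
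\mathit{Up}(z)\wedge\mathsf{right}(x,z)&\to \mathit{Up}(x)\\
\mathit{Up}(\lambda_1)&\to\mathsf{hit}
\end{aligned}$$

We have $\mathsf{Tree}\sqsubseteq\mathsf{Tour}$, so $\mathsf{Tree}\vee\mathsf{Tour}$ is linearizable. Yet every fact of a binary tree is needed to make its root an answer. A rewriting may thus have to traverse an expansion in both directions, and it is not enough to look for subinstances of small pathwidth.

Flags also give rise to intermediate complexities. Let $\mathsf{Share}$ be the Boolean query stating that a $\mathsf{left}$ successor and a $\mathsf{right}$ successor of some element reach a common element, along possibly empty paths of $\mathsf{left}$ and $\mathsf{right}$ edges.

**Proposition 2.** *The query $\mathsf{Tree}\vee\mathsf{Share}$ is in MQ, is not linearizable, and has LogCFL-complete data complexity.*

Our main results are the following. They are proved in Sections 4–6.

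**Theorem 3.** *Given a Datalog query $P$ and a recognizable query $Q$, it is decidable whether they have a linear interpolant, and one can be computed if they do. In particular, linearizability is decidable for GQ⁺, and for Datalog queries given together with an equivalent GSO formula.*

**Theorem 4.** *If a GQ⁺ query $P$ and a recognizable query $Q$ have a linear interpolant, then one can compute an interpolant in LinGQ⁺. If $P$ is in MQ⁺, one can compute it in LinMQ⁺. Hence*

$$\mathsf{GQ}^+\cap\mathsf{LinDlog}=\mathsf{LinGQ}^+\qquad\text{and}\qquad\mathsf{MQ}^+\cap\mathsf{LinDlog}=\mathsf{LinMQ}^+.$$

## 4 From Linear Derivations to Fans

Fix an $m$-ary Datalog query $P$ whose rules use the variables $\mathbf x=x_1,\dots,x_w$, where $w\ge1$. We may assume that the goal predicate occurs only in the head $\mathsf{goal}(x_1,\dots,x_m)$ of one rule $\rho_0$. Let $\mathbf y$ and $\mathbf r$ be two further $w$-tuples of variables.

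As in [9], an *expansion tree* $T$ is a finite tree labeled with rules, with $\rho_0$ at the root. A node has one child for each IDB atom in its body, labeled with a rule for that predicate. We write $T_c$ for the subtree rooted at $c$, and use the following formulae.

- $E_u(\mathbf x)$ is the conjunction of the EDB atoms of the rule at $u$.
- For a child $v$ of $u$, $D_{uv}(\mathbf x,\mathbf y)$ equates the arguments of the relevant body atom of $u$, written over $\mathbf x$, with the head arguments of $v$, written over $\mathbf y$.
- $D_{vu}(\mathbf x,\mathbf y)$ is $D_{uv}(\mathbf y,\mathbf x)$, and $D_{uu}(\mathbf x,\mathbf y)$ is $\mathbf x=\mathbf y$.

If $P$ is the translation of a nested query of depth $k$, then the edge below the root and the edges for subquery atoms are *calls*. If $P$ is given as plain Datalog, there are no calls and we set $k=0$. In either case, a branch contains at most $k$ calls. The *scope* $\mathrm{sc}(c)$ consists of the nodes of $T_c$ that can be reached from $c$ without crossing a call.

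**Definition 3.** A *cover* of $T$ is a finite graph $G$ with a map $h$ from its vertices to the nodes of $T$, such that adjacent vertices have equal or adjacent images. The map need not be onto. We say that $v$ lies *over* $h(v)$.

A *realization* of $G$ in $\mathcal I$ assigns a $w$-tuple $\mathbf a_v$ to each vertex, such that $E_{h(v)}(\mathbf a_v)$ holds for every vertex and $D_{h(v)h(v')}(\mathbf a_v,\mathbf a_{v'})$ holds for every edge.

The cover has *width at most $p$* if there is a sequence of *bags*, each of at most $p$ vertices, such that every edge lies in a bag and every vertex occurs in a nonempty interval of bags.

The tree $T$ is a cover of itself. The answers of $P$ are the first $m$ components of the root tuples in realizations of expansion trees. Linear programs correspond to bounded pathwidth [13], and we need this fact in the following form.

**Lemma 5.** *Let $P\sqsubseteq L$, where $L$ is linear and has at most $p$ variables per rule. Every expansion tree of $P$ has a cover of width at most $p+3$, with a vertex $v_*$ over the root, such that in every realization of the cover the first $m$ components of $\mathbf a_{v_*}$ form an answer of $L$.*

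Covers of bounded width can have very different shapes. We replace them by formulae of one simple shape. A *fan* follows a single walk, may connect positions of this walk to its starting point by further walks, and hangs simpler fans below the nodes it visits.

**Definition 4.** Let $\mathcal C=(\mathcal C_u)_{u\in T}$ be a family of sets of CQs with free variables among $\mathbf r$. A *visit* of $u$ is a formula

$$E_u(\mathbf x)\wedge\bigwedge_{d\in Z}\exists\mathbf y.\big(D_{ud}(\mathbf x,\mathbf y)\wedge\psi_d(\mathbf y)\big),$$

where $Z$ is a set of children of $u$ and $\psi_d\in\mathcal C_d$. Consider a walk $c=u_0,\dots,u_\ell$ along edges of $\mathrm{sc}(c)$, with $\ell\ge0$, and formulae $\beta_0,\dots,\beta_\ell$. Their *chain* is $\varphi_\ell(\mathbf r,\mathbf x)$, where

$$\varphi_0=(\mathbf x=\mathbf r)\wedge\beta_0,\qquad
\varphi_i=\exists\mathbf y.\big(\varphi_{i-1}(\mathbf r,\mathbf y)\wedge D_{u_{i-1}u_i}(\mathbf y,\mathbf x)\big)\wedge\beta_i .$$

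- If each $\beta_i$ is a visit of $u_i$, the chain is a *leg* from $c$ to $u_\ell$.
- If each $\beta_i$ is a visit of $u_i$, possibly conjoined with one leg from $c$ to $u_i$, the chain is a *spine*. Then $\exists\mathbf x.\varphi_\ell$ is a *fan at $c$ over $\mathcal C$*.

Let $\mathcal F^0_c=\emptyset$, and let $\mathcal F^{n+1}_c$ be the set of fans at $c$ over $\mathcal F^n$. The members of $\mathcal F^n_c$ are the fans of *level $n$*.

By induction, $\mathcal F^n_c\subseteq\mathcal F^{n+1}_c$. Fans are consequences of their tree.

**Lemma 6.** *If $(\mathbf a_u)_{u\in T}$ realizes $T$ in $\mathcal I$, then $\mathcal I\models\psi(\mathbf a_c)$ for all $\psi\in\mathcal F^n_c$.*

*Proof.* By induction on the level and on the length of the walk, every leg, and then every spine, from $c$ to $u$ holds for $(\mathbf a_c,\mathbf a_u)$. ∎

Conversely, every cover of small width is implied by a fan of small level.

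**Lemma 7.** *Let $G$ be a nonempty cover of width at most $p$ whose vertices lie over $T_c$. Suppose that each branch of $T_c$ has at most $k$ calls. There is a fan $\psi\in\mathcal F^{p+k}_c$ such that, whenever $\mathcal I\models\psi(\mathbf a)$, the cover $G$ has a realization in $\mathcal I$ that assigns $\mathbf a$ to all vertices over $c$.*

To see the idea, regard the bags as successive positions of $p$ pebbles on $T$, and consider the subtree spanned by each bag. As long as these subtrees share a node, no subtree that avoids this node ever holds all the pebbles, and induction applies there. When they cease to share a node, the whole group must have crossed some edge of $T$. Identifying the copies of this edge that are used during the crossing turns it into a bridge of the cover. The spine of the fan walks from one such bridge to the next.

## 5 Deciding Whether the Level Is Bounded

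Now fix an $m$-ary recognizable query $Q$. For a fan $\psi$ at the root, let $\psi^\circ[r_1,\dots,r_m]=\exists r_{m+1},\dots,r_w.\psi$. We call $\psi$ *good* if $\psi^\circ\sqsubseteq Q$, and consider the condition

$$(\mathrm B_n)\qquad\text{every expansion tree of $P$ has a good fan of level $n$ at its root.}$$

**Proposition 8.** *It is decidable whether $(\mathrm B_n)$ holds for some $n$. If it does, such an $n$ can be computed.*

In Definition 4, read $\varphi(\mathbf r,\mathbf y)$ as $\exists\mathbf x.(\mathbf x=\mathbf y\wedge\varphi)$ and $\psi(\mathbf y)$ as $\exists\mathbf r.(\mathbf r=\mathbf y\wedge\psi)$, and fix a bracketing of conjunctions. Then fans of *all* levels belong to $\mathrm{CQ}_{3w}$, so one automaton from Definition 1 reads them all. Let $S$ be its state set.

The *state* of a formula is the state reached at the root of its syntax tree. Goodness depends only on this state, and we write $S_{\mathrm{good}}$ for the corresponding subset of $S$. The state of $\varphi_i$ is determined by finitely many data: the state of $\varphi_{i-1}$, the rules and body atoms involved, the direction of the last step, and the states of the fans and the leg in $\beta_i$.

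It follows that the sets

$$X^n_s=\{c\in T\mid\text{some fan in $\mathcal F^n_c$ has state $s$}\}\qquad(s\in S)$$

are the stages of a monadic induction that is definable in MSO. The appendix gives the formula and reduces Proposition 8 to the following result.

**Fact** ([6, Theorem 2.2]). *Given an MSO formula $\Phi(X,v)$ that is positive in the set variable $X$, it is decidable whether there is a finite $N$ such that, on all trees with unary labels, the iteration of $\Phi$ from $\emptyset$ reaches its least fixpoint within $N$ steps.*

## 6 Nested Linear Rewritings

A walk is a linear recursion whose starting tuple can be kept in flags, and legs and lower fans can be called as subqueries. Between two visits, the recursion only needs to remember the head arguments of the lower of the two rules. This is why guardedness and monadicity are preserved.

**Proposition 9.** *For every $n\ge1$, one can compute a flag & check query $L_n$ of depth at most $2n+2$, all of whose programs are linear, such that:*

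1. *$L_n\sqsubseteq Q$;*
2. *$\psi^\circ\sqsubseteq L_n$ for every good fan $\psi$ of level $n$ at the root of an expansion tree;*
3. *if $P$ is the translation of a GQ⁺ query or an MQ⁺ query, then $L_n$ is in LinGQ⁺ or LinMQ⁺, respectively.*

We can now prove both main theorems.

*Proof of Theorems 3 and 4.* Suppose that $P\sqsubseteq L\sqsubseteq Q$, where $L$ is linear with at most $p$ variables per rule. Given an expansion tree, take the cover of Lemma 5 and apply Lemma 7 at the root. We obtain a fan $\psi$ of level $p+3+k$ with $\psi^\circ\sqsubseteq L\sqsubseteq Q$. Hence $(\mathrm B_{p+3+k})$ holds.

Conversely, suppose that $(\mathrm B_n)$ holds. Every answer of $P$ comes from a realization of an expansion tree. By Lemma 6, it is an answer of $\psi^\circ$ for a good fan $\psi$ of level $n$. Proposition 9 gives $P\sqsubseteq L_n\sqsubseteq Q$, and $L_n$ can be translated to LinDlog.

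A linear interpolant therefore exists exactly if some $(\mathrm B_n)$ holds. Proposition 8 decides this and finds $n$, and $L_n$ is an interpolant of the required form. For linearizability and the two equalities, take $P\equiv Q$ and use Proposition 1. The inclusions from right to left were noted in Section 2. ∎

The proof gives a linear exchange rate between variables and nesting. If a constant-free $\mathsf{GQ}^k$ query has a linear rewriting with $p$ variables per rule and no constants, then it is in $\mathsf{LinGQ}^{2(p+k)+8}$. The same holds in the monadic case.

Theorem 3 also applies to the query "there is no homomorphism to $\mathfrak B$" for a finite structure $\mathfrak B$, since this query is definable in MSO. One can decide whether it is in Datalog and, if so, construct a program [3, 4]. Our procedure then decides whether $\mathfrak B$ has bounded pathwidth duality [13].

## 7 The Cost of Linearization

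Theorem 4 does not preserve the nesting depth, and this cannot be avoided. The next result is an analogue for nesting of the unbounded arity of linear rewritings shown in [18].

**Theorem 10.** *For every $k\ge1$, the linearizable MDlog query $\mathsf{Tree}_{3k+1}$ is not in $\mathsf{LinGQ}^k$. Moreover, $\mathsf{LinMQ}^k\subsetneq\mathsf{LinMQ}^{k+1}$ and $\mathsf{LinGQ}^k\subsetneq\mathsf{LinGQ}^{k+1}$.*

Nesting in the input makes the decision problem expensive. We show this by a reduction from containment.

**Theorem 11.** *For every $k\ge1$, deciding linearizability of $\mathsf{MQ}^k$ queries is hard for $k$ExpSpace. The problem is therefore non-elementary for MQ⁺ and GQ⁺.*

## 8 Conclusions

| Input | Linearizability | A rewriting, if any, exists in |
|---|---|---|
| MDlog, $\mathsf{MQ}^k$, MQ⁺ | decidable [Th. 3] | LinMQ⁺ [Th. 4], at no fixed depth [Th. 10] |
| GDlog, $\mathsf{GQ}^k$, GQ⁺ | decidable [Th. 3] | LinGQ⁺ [Th. 4], at no fixed depth [Th. 10] |
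| Datalog with an equivalent GSO formula | decidable [Th. 3] | LinDlog |
| Datalog | undecidable [15] | LinDlog |

*Table 1: Summary of results on linearizability.*

The finite-state property that makes containment decidable for nested guarded queries also lets us decide whether their non-linear recursion is needed. When it is not needed, the nested linear fragments already contain a rewriting, so optimization never has to leave the languages with decidable containment.

We have not determined the exact complexity at a fixed depth, and our procedure does not minimize the depth or size of its output. Proposition 2 suggests a further question: is every non-linearizable GQ⁺ query hard for LogCFL? If so, then Theorem 3 also decides whether a GQ⁺ query has NLogSpace data complexity, provided that NLogSpace ≠ LogCFL.

## Appendix: Proofs

### Proofs for Section 2

**Proof of Proposition 1.** The canonical instance of $\varphi\in\mathrm{CQ}_K$ has one element for each answer variable and each quantifier, modulo the equalities in $\varphi$. We add one isolated element to keep it nonempty. If $Q$ is preserved under homomorphisms, then $\varphi\sqsubseteq Q$ exactly if $Q$ holds for the answer tuple in this instance.

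On the syntax tree, MSO can define the binder of each variable occurrence and the equivalence generated by the equalities. It can therefore also say that two atoms denote the same fact. Sets of elements and sets of facts are represented by sets of nodes, with finitely many extra bits for the answer variables and the isolated element. A GSO formula thus translates effectively to an MSO sentence on syntax trees, and hence to a tree automaton.

GQ⁺ queries are preserved under homomorphisms, so it remains to express them in GSO. Fix the values of the flags. The atoms derived by one guarded rule are described by a set of facts matching its guard, by a set of elements, or by a truth value, according to the three cases of guardedness. GSO can quantify over all IDB interpretations described in this way, and the least model is one of them. We state that each such interpretation that is closed under the rules contains $\mathsf{hit}$. Subqueries are translated inductively. ∎

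### Proofs for Section 3

The *graph* of an instance joins two elements if they occur in a common fact.

**Lemma 12.** *Let $g$ be a homomorphism from an instance $A$ to a binary tree $C$. If $g$ maps an answer of $\mathsf{Tree}$ to the root, then the graph of $A$ contains a copy of $C$. Consequently, none of $\mathsf{Tree}$, $\mathsf{Tree}\vee\mathsf{Share}$, and $\exists x.(\mathsf{mark}(x)\wedge\mathsf{Tree}(x))$ is linearizable.*

*Proof.* A derivation of the answer is a homomorphism $f$ from some binary tree $C'$ to $A$. The map $g\circ f$ preserves the root, left and right children, and leaves. It is therefore an isomorphism from $C'$ to $C$, and $f$ is injective.

Suppose that one of the three queries has a linear rewriting. Apply it to a complete binary tree $C$ in which only the root is marked. The canonical instance $A$ of some expansion of the rewriting maps to $C$, with its answer element, if any, going to the root. The query holds on $A$, and $\mathsf{Share}$ fails on $A$ because it fails on $C$. So $A$ contains a copy of $C$. But expansions of a linear program have bounded pathwidth [13], and complete binary trees do not [14]. ∎

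**Proof of Proposition 2.** $\mathsf{Share}$ is a conjunctive regular path query and hence in MQ [19], and MQ is closed under disjunction [8, Proposition 2]. Lemma 12 shows that the query is not linearizable.

For membership in LogCFL, note that $\mathsf{Share}$ is in NLogSpace. If it fails, consider a derivation tree for $\mathsf{Tree}$ that repeats no element along a branch. The two subtrees below any node have no element in common, so the tree has at most one node per domain element. The query is thus accepted in alternating logarithmic space with computation trees of polynomial size, which means that it is in LogCFL [20].

For hardness, we evaluate uniform circuits of polynomial size and logarithmic depth $d$, with binary AND gates, unbounded OR gates, and literals as inputs [21]. Write each non-input gate $g$ as $(\bigvee A_g)\wedge(\bigvee A'_g)$, taking singletons for AND and $A_g=A'_g$ for OR. The elements of our instance are the pairs $(g,\alpha)$ with $\alpha\in\{0,1\}^{\le d}$. For $|\alpha|<d$, add $\mathsf{left}$ edges from $(g,\alpha)$ to $A_g\times\{\alpha0\}$ and $\mathsf{right}$ edges to $A'_g\times\{\alpha1\}$. Let $\mathsf{leaf}$ hold at the copies of true inputs. The second components ensure that $\mathsf{Share}$ fails. For the output gate $g$, the element $(g,\varepsilon)$ is an answer exactly if the circuit evaluates to true. ∎

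### Proofs for Section 4

**Proof of Lemma 5.** Let $\mathcal I_T$ be the canonical instance of $T$. Its elements are the classes of pairs $(u,i)\in T\times\{1,\dots,w\}$ under the equalities $D_{uv}$, and its facts come from the formulae $E_u$. The classes of the first $m$ root variables form an answer of $P$, and hence of $L$.

Unfold a derivation of this answer by $L$ and perform the unifications. This gives a conjunction $A$ of EDB atoms, an answer tuple $\mathbf z$, and a match $g$ of $A$ in $\mathcal I_T$. Since $L$ is linear, the variables of the successive rule applications form a sequence of bags of size at most $p$, in which each variable occupies an interval. The variables of each atom lie in one bag. So do those of the additional atom $\alpha_*=\mathsf{goal}(\mathbf z)$. We build the cover as follows.

- For each variable $y$, choose $(u,i_y)\in g(y)$ and create a vertex $v_y$ over $u$.
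- For each atom $\alpha=R(y_1,\dots,y_q)$ of $A$, choose a node $u$ and an atom $R(x_{j_1},\dots,x_{j_q})$ of $E_u$ with $(u,j_l)\in g(y_l)$ for all $l$. Create a vertex $v_\alpha$ over $u$. For $\alpha_*$, use the root and its head atom, and set $v_*=v_{\alpha_*}$.
- For each argument $y_l$ of each $\alpha$, including $\alpha_*$, the pairs $(h(v_\alpha),j_l)$ and $(h(v_{y_l}),i_{y_l})$ are in the same class. Choose a sequence of pairs from the first to the second in which consecutive pairs are equated by a formula $D$. If the two pairs coincide, take one step using $D_{uu}$. Join $v_\alpha$ to $v_{y_l}$ by a path with fresh inner vertices over the nodes of this sequence.

In any realization, such a path forces component $j_l$ of $\mathbf a_{v_\alpha}$ to equal component $i_{y_l}$ of $\mathbf a_{v_{y_l}}$. Mapping each $y$ to component $i_y$ of $\mathbf a_{v_y}$ is therefore a match of $A$. It sends $\mathbf z$ to the first $m$ components of $\mathbf a_{v_*}$, which thus form an answer of $L$.

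For the width, start with the bags of $A$, with $v_y$ in place of $y$. For each atom $\alpha$, repeat a bag that contains its variables and add $v_\alpha$ to these repetitions. Traverse the paths of $\alpha$ one after another, holding at most two inner vertices at a time. All bags have size at most $p+3$. ∎

**Proof of Lemma 7.** We use induction on $p+k$. Let $\hat h(v)$ be the lowest node of $\mathrm{sc}(c)$ on the path from $c$ to $h(v)$. If $v$ and $v'$ are adjacent and $\hat h(v)\ne\hat h(v')$, then $\hat h$ agrees with $h$ on both vertices, and their images are adjacent.

Let $X_1,\dots,X_n$ be bags witnessing the width. We may assume that none is empty. Let $\mathrm{first}(v)$ be the least $j$ with $v\in X_j$, and let $H_j$ be the smallest subtree of $\mathrm{sc}(c)$ that contains $\hat h(X_j)$. Here a subtree is any connected set of nodes.

*Step 1: phases.* Set $t_0=1$. Given $t_{i-1}$, let $t_i$ be the least $t>t_{i-1}$ with $\bigcap_{t_{i-1}\le j\le t}H_j=\emptyset$. If there is no such $t\le n$, set $t_i=n+1$ and $q=i$, and stop. Each

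$$J_i=\bigcap_{t_{i-1}\le j<t_i}H_j$$

is a nonempty subtree. Choose any $g_q\in J_q$.

For $i<q$, the subtrees $J_i$ and $H_{t_i}$ are disjoint. Let $g_ig_i'$ be the first edge of the shortest path from $J_i$ to $H_{t_i}$, so that $g_i\in J_i$ and $g'_i\notin J_i$. Removing this edge splits $\mathrm{sc}(c)$ into two subtrees. Let $W_i$ be the one that contains $g_i$. The other one contains $H_{t_i}$.

Since $g'_i\notin J_i$, there is an $s_i$ with $t_{i-1}\le s_i<t_i$ and $g'_i\notin H_{s_i}$. As $H_{s_i}$ is connected and contains $g_i$, we obtain

$$\hat h(X_{s_i})\subseteq W_i\qquad\text{and}\qquad\hat h(X_{t_i})\cap W_i=\emptyset.\tag{1}$$

*Step 2: blocks.* Let $B_0=\emptyset$, let $B_q$ be the set of all vertices, and for $0<i<q$ let

$$B_i=\{v\mid\mathrm{first}(v)\le s_i\}\cup\{v\mid\mathrm{first}(v)<t_i\text{ and }\hat h(v)\in W_i\}.$$

For $0<i<q$, these sets have two properties.

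(a) *If $s_i\le j\le t_i$ and $v\in X_j$, then $v\in B_i$ exactly if $\hat h(v)\in W_i$.* If $\mathrm{first}(v)\le s_i$, then $v\in X_{s_i}$, so $\hat h(v)\in W_i$ by (1). This gives the forward direction. Conversely, $\hat h(v)\in W_i$ implies $j<t_i$ by (1), so $v\in B_i$.

(b) *$X_j\subseteq B_i$ for $j\le s_i$, and $X_j\cap B_i=\emptyset$ for $j\ge t_i$.* The first part holds by definition. A vertex of $B_i$ in a bag $X_j$ with $j\ge t_i$ would also lie in $X_{t_i}$, contradicting (a) and (1).

Every bag $X_j$ with $j<t_i$ is contained in $B_{i+1}$, because $t_i\le s_{i+1}$ or $i+1=q$. In particular, $B_i\subseteq B_{i+1}$. The *blocks* $V_i=B_i\setminus B_{i-1}$, for $1\le i\le q$, therefore partition the vertices.

(c) *An edge between different blocks joins, for some $i<q$, a vertex of $V_i$ over $g_i$ to a vertex of $V_{i+1}$ over $g'_i$.* Let $v\in V_i$ be adjacent to $v'\notin B_i$. By (b), a bag $X_j$ containing both has $s_i<j<t_i$. Hence $v'\in B_{i+1}$. By (a), $\hat h(v)\in W_i$ and $\hat h(v')\notin W_i$. The only edge of $\mathrm{sc}(c)$ that leaves $W_i$ is $g_ig'_i$, so $h(v)=g_i$ and $h(v')=g'_i$.

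*Step 3: induction.* Set $g'_0=c$, and let $Y_i$ be the smallest subtree containing $c$, $g'_{i-1}$, and $g_i$. Let $d\notin Y_i$ be a node whose parent is in $Y_i$. Then $T_d\cap Y_i=\emptyset$. Let $G_{i,d}$ be the cover induced by the vertices of $V_i$ over $T_d$.

(d) *If the edge into $d$ is not a call, then $G_{i,d}$ has width at most $p-1$.* It suffices to show that no bag $X_j$ lies entirely in $G_{i,d}$. Suppose that one does. Since $d\in\mathrm{sc}(c)$, we have $H_j\subseteq T_d$, and so $g_i\notin H_j$. We also have $j<t_i$, by (b) if $i<q$ and trivially if $i=q$. Since $g_i\in J_i$, it follows that $j<t_{i-1}$, and in particular $i>1$.

The nonempty bag $X_j$ is disjoint from $B_{i-1}$. Hence $j>s_{i-1}$ by (b), and $\hat h(X_j)$ avoids $W_{i-1}$ by (a). The complement of $W_{i-1}$ in $\mathrm{sc}(c)$ is connected, so $H_j$ avoids $W_{i-1}$ too. But $t_{i-2}\le j<t_{i-1}$ implies $g_{i-1}\in H_j$, a contradiction. This proves (d).

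If the edge into $d$ is a call, then $G_{i,d}$ has width at most $p$, and the branches of $T_d$ have at most $k-1$ calls. In both cases, the induction hypothesis gives a fan $\psi_{i,d}\in\mathcal F^{p+k-1}_d$ whenever $G_{i,d}$ is nonempty. In the base case $p=1$, $k=0$, all $G_{i,d}$ are empty by (d), and no hypothesis is needed.

*Step 4: the fan.* Let *segment $i$* be the simple path from $g'_{i-1}$ to $g_i$. The spine follows segments $1,\dots,q$, passing from each to the next along the edge $g_ig'_i$. At the highest node of segment $i$, attach a leg that follows the simple path down from $c$ to that node. The segment and its leg share only this node, and together they form $Y_i$.

For $u\in Y_i$, take its visit in segment $i$ if there is one, and otherwise its visit in the leg. At this visit, hang the fans $\psi_{i,d}$ for all children $d\notin Y_i$ of $u$ with $G_{i,d}$ nonempty. The last visit of the leg has $Z=\emptyset$. This defines a fan $\psi\in\mathcal F^{p+k}_c$.

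Suppose that $\mathcal I\models\psi(\mathbf a)$. Each leg starts with the tuple $\mathbf a$ and ends with the tuple of the spine visit to which it is attached. The witnesses for $\psi$ therefore provide:

- a realization $(\mathbf b_{i,u})_{u\in Y_i}$ of each $Y_i$, with $\mathbf b_{i,c}=\mathbf a$;
- the relations $D_{g_ig'_i}(\mathbf b_{i,g_i},\mathbf b_{i+1,g'_i})$ for $i<q$;
- for each fan $\psi_{i,d}$ hung at $u$, a tuple $\mathbf b_{i,d}$ with $D_{ud}(\mathbf b_{i,u},\mathbf b_{i,d})$ and $\psi_{i,d}(\mathbf b_{i,d})$.

Assign $\mathbf b_{i,u}$ to every vertex of $V_i$ over $u\in Y_i$. On each nonempty $G_{i,d}$, use the realization from the induction hypothesis, which assigns $\mathbf b_{i,d}$ to all its vertices over $d$.

An edge within $V_i$ lies over $Y_i$, lies within one $G_{i,d}$, or lies over an edge from $Y_i$ to such a node $d$. Its constraint holds in each case. Edges between blocks satisfy their constraints by (c). Finally, every vertex over $c$ receives $\mathbf a$. ∎

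### Proofs for Section 5

**Proof of Proposition 8.** We first construct MSO formulae $\Phi_s(\mathbf X,c)$, positive in $\mathbf X=(X_s)_{s\in S}$, such that

$$X^{n+1}_s=\{c\mid T\models\Phi_s(\mathbf X^n,c)\}.$$

Given $c$ and $\mathbf X$, consider a directed graph on $\mathrm{sc}(c)\times S$. A visit of $u$ is *available* if each hung formula $\psi_d$ has a state $s_d$ with $d\in X_{s_d}$. The vertex $(c,s)$ is initial if an available visit gives $\varphi_0$ the state $s$. There is an edge from $(u,s)$ to $(u',s')$ if $u$ and $u'$ are adjacent and an available visit of $u'$ extends a chain of state $s$ to one of state $s'$.

Only states matter here, so both conditions range over finitely many cases. They are MSO-definable and positive in $\mathbf X$. For $\mathbf X=\mathbf X^n$, the vertex $(u,s)$ is reachable from an initial vertex exactly if some leg from $c$ to $u$ over $\mathcal F^n$ has state $s$.

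Reachability says that every family $(Z_s)_{s\in S}$ that contains the initial vertices and is closed under edges satisfies $u\in Z_s$. The definitions of initial vertices and edges occur here under two negations, so this formula is again positive in $\mathbf X$. Spines are handled by a second graph of the same kind, in which a visit may also use a leg whose state is reachable in the first graph. Applying the automaton's transitions for $\exists\mathbf x$ gives $\Phi_s$.

Let $\mathrm{Acc}(\mathbf X)$ say that the root is in $X_s$ for some $s\in S_{\mathrm{good}}$. We first test whether, on every expansion tree, the least fixpoint of $(\Phi_s)_{s\in S}$ satisfies $\mathrm{Acc}$. This is an MSO property of finite trees, so the test is effective. If it fails, no $(\mathrm B_n)$ holds. Assume from now on that it succeeds.

To obtain a single set variable, encode $T$ by attaching a new leaf $(u,s)$ to each node $u$ for each $s\in S$. Unary labels record the root, the rules, the child positions, and the states. A sentence $\mathrm{Code}$ of MSO defines these encodings among all trees; finiteness is definable by König's lemma, since the degree is bounded. Read $u\in X_s$ as $(u,s)\in X$, and let

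$$\Phi(X,v)=\neg\mathrm{Code}\ \vee\ \mathrm{Acc}(X)\ \vee\ \bigvee_{s\in S}\exists c.\big(v=(c,s)\wedge\Phi_s(X,c)\big).$$

This formula is positive in $X$. The second disjunct floods the tree upon acceptance, a standard device in boundedness proofs.

On a tree that is not an encoding, $\Phi$ converges in one step. On the encoding of $T$, let $n(T)$ be the least level of a good fan at the root, which exists by our test. The stages of $\Phi$ agree with $\mathbf X^n$ for $n\le n(T)$, and the next stage contains every node. Hence $(\mathrm B_n)$ implies that $\Phi$ is bounded by $n+1$. Conversely, if $\Phi$ is bounded by $N$, then stage $N$ satisfies $\mathrm{Acc}$ on every encoding, so $n(T)\le N$ for all $T$.

The Fact in Section 5 now decides whether some $(\mathrm B_n)$ holds. Each individual $(\mathrm B_n)$ is a decidable MSO property of finite trees, so we find $n$ by trying $n=1,2,\dots$ ∎

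### Proofs for Section 6

**Proof of Proposition 9.** A *step* $e$ describes a move along an edge that is not a call. It specifies a source rule, a target rule, a direction, and a body atom of the upper rule that has the head predicate of the lower rule. These data determine a formula $D_e(\mathbf x,\mathbf y)$ of the form

$$\mathrm{out}_e(\mathbf x)=\mathrm{in}_e(\mathbf y)\ \wedge\ \mathrm{fl}(\mathbf x)=\mathrm{fl}(\mathbf y).$$

Here $\mathrm{out}_e$ and $\mathrm{in}_e$ list the original arguments of the IDB atom in the source and target rule, and $\mathrm{fl}$ lists the appended flag variables. We may assume that the flag variables have the same indices in all rules of one FCP. For plain Datalog, $\mathrm{fl}$ is empty. Let $\mathrm{key}_e$ be the head arguments of the lower rule: $\mathrm{out}_e(\mathbf x)$ if $e$ goes up, and $\mathrm{in}_e(\mathbf y)$ if $e$ goes down.

Define *formal* legs, spines, and fans as in Definition 4, with rules in place of nodes. A walk is any sequence of consecutive steps. A visit chooses some IDB atoms of its rule and, for each of them, any matching rule and a formal fan of the previous level for that rule. Every fan of an expansion tree is a formal fan. Since steps do not cross calls, every formal chain implies $\mathrm{fl}(\mathbf x)=\mathrm{fl}(\mathbf r)$.

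By induction on $j\ge1$, we construct two kinds of FCPs.

- $\mathrm{Leg}[j,\rho,\rho',s]$ has flags $\boldsymbol\lambda,\boldsymbol\mu$. It defines the union of the formal legs from $\rho$ to $\rho'$ that have state $s$ and use fans of level $j-1$.
- $\mathrm{Fan}[j,\rho,s]$ has flags $\boldsymbol\lambda$. It defines the union of the formal fans for $\rho$ of level $j$ and state $s$.

Each program has an IDB predicate $U_{e,s'}$ for every step $e$ and state $s'$. Its rules are obtained by choosing a rule $\sigma$ of $P$ that is reachable from $\rho$ by steps, and combining three parts in all possible ways.

*Entry.* The body contains either $\mathbf x=\boldsymbol\lambda$, provided that $\sigma=\rho$, or an atom $U_{e',s'}(\mathrm{in}_{e'}(\mathbf x))$ for a step $e'$ with target $\sigma$.

*Visit.* The body contains $E_\sigma(\mathbf x)$. For each hung fan, it contains the relevant equalities $D(\mathbf x,\mathbf y_d)$ and a subquery $\mathrm{Fan}[j-1,\rho_d,s_d](\mathbf y_d)$, with $\mathbf y_d$ fresh. There are no hung fans if $j=1$. In a Fan program, the body may also contain one subquery $\mathrm{Leg}[j,\rho,\sigma,s_0](\boldsymbol\lambda,\mathbf x)$.

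*Exit.* The first two parts determine the state $s''$ of the extended chain. The rule ends in one of the following ways.

- For a step $e$ from $\sigma$ to a rule $\tau$, add $D_e(\mathbf x,\mathbf y)\wedge E_\tau(\mathbf y)$ to the body and use the head $U_{e,s''}(\mathrm{key}_e)$.
- In a Leg program, if $\sigma=\rho'$ and $s''=s$, add $\mathbf x=\boldsymbol\mu$ and use the head $\mathsf{hit}$.
- In a Fan program, if the prefix $\exists\mathbf x$ takes $s''$ to $s$, use the head $\mathsf{hit}$.

Finally, replace the variables $\mathrm{fl}(\mathbf x)$ and $\mathrm{fl}(\mathbf y)$ by the flags $\mathrm{fl}(\boldsymbol\lambda)$ throughout the rule.

For correctness, interpret $\boldsymbol\lambda$ as $\mathbf a$. Induction on the lengths of derivations and chains shows that $U_{e,s'}(\mathbf b)$ is derived exactly if some chain $\varphi$ of the relevant kind has state $s'$, ends at the source of $e$, and satisfies

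$$\exists\mathbf x,\mathbf y.\ \varphi(\mathbf a,\mathbf x)\wedge D_e(\mathbf x,\mathbf y)\wedge E_\tau(\mathbf y)\wedge\mathrm{out}_e(\mathbf x)=\mathbf b,$$

where $\tau$ is the target of $e$. The induction uses two observations. First, a tuple $\mathbf x'$ for the next visit satisfies $D_e(\mathbf x,\mathbf x')$ exactly if $\mathrm{in}_e(\mathbf x')=\mathbf b$ and $\mathrm{fl}(\mathbf x')=\mathrm{fl}(\mathbf a)$, which is what the next rule requires. Second, the conditions on $\mathbf y$ exclude no continuation of the chain, because $\mathbf x'$ itself can serve as $\mathbf y$. The programs thus define the stated unions.

Let $L_n$ consist of the rules

$$\mathrm{Fan}[n,\rho_0,s](\lambda_1,\dots,\lambda_m,x_{m+1},\dots,x_w)\to\mathsf{hit}\qquad(s\in S_{\mathrm{good}}).$$

The automaton is correct on all of $\mathrm{CQ}_{3w}$, so every formal fan $\psi$ with a good state satisfies $\psi^\circ\sqsubseteq Q$. This proves item 1. Item 2 holds because fans are formal fans. Every body has at most one IDB atom. Counting the subquery for equality, Leg programs have depth at most $2j$, Fan programs at most $2j+1$, and $L_n$ at most $2n+2$.

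For item 3, consider a head $U_{e,s''}(\mathrm{key}_e)$. Its arguments are a renamed copy of the head arguments of the lower rule of $e$ in the original nested query, with flags again represented by flags. The EDB atoms of that rule occur in the new body under the same renaming: in $E_\sigma(\mathbf x)$ if $e$ goes up, and in $E_\tau(\mathbf y)$ if $e$ goes down. The new rule is therefore guarded, or monadic, whenever the original one is. ∎

### Proofs for Section 7

**Proof of Theorem 10.** Suppose that $L\in\mathsf{LinGQ}^k$ is equivalent to $\mathsf{Tree}_{3k+1}$. Choose $N\ge3$ larger than the number of flags of $L$ and the number of variables in any of its rules.

Let $C_0$ be a single leaf. Let $C_j$ consist of a $\mathsf{left}$ path of $N$ inner nodes followed by a leaf, where the right child of each inner node is the root of a copy of $C_{j-1}$. The root of $C_j$ is an answer of $\mathsf{Tree}_j$. Deleting fewer than $N$ vertices from $C_j$ leaves one of these copies intact. So does deleting a simple path, which meets at most two of them.

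An *expansion* of an FCP is the canonical instance obtained by unfolding a derivation of $\mathsf{hit}$, including all subqueries. Its *interior* is its graph without the elements denoted by flags. We claim that, for an FCP of depth at most $i$ in $L$, no such interior contains a copy of $C_{3i}$. The proof is by induction on $i\ge1$, using the usual path-removal argument for pathwidth (cf. [14]).

A derivation is a sequence of rule applications. Let $A_j$ be the set of interior elements that occur in the $j$th application or in the expansions of its subqueries. Every edge lies in some $A_j$, and every element occupies an interval of these sets. Each intersection $A_j\cap A_{j+1}$ consists of non-flag arguments of one IDB atom. It has at most two elements, because rules are guarded and the signature is at most binary.

Suppose that the interior contains a copy $C$ of $C_{3i}$. Take a simple path in $C$ from the first set $A_j$ that $C$ meets to the last one. This path meets every intersection $A_j\cap A_{j+1}$ that $C$ meets. Deleting it leaves a copy of $C_{3i-1}$ with at most one element in each intersection. Repeating the step gives a copy of $C_{3i-2}$ that avoids all intersections, and so lies in a single $A_j$.

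Now delete the variables of the $j$th rule application. A copy of $C_{3i-3}$ remains. Being connected, it lies in the interior of a single subquery expansion. This is impossible for $i=1$ and contradicts the induction hypothesis for $i>1$. The claim follows.

Some expansion of $L$ maps to $C_{3k+1}$ with its answer element going to the root. Since $L\sqsubseteq\mathsf{Tree}$, Lemma 12 shows that this expansion contains a copy of $C_{3k+1}$. Deleting the flags leaves a copy of $C_{3k}$ in its interior, contradicting the claim.

If $\mathsf{LinGQ}^{k+1}=\mathsf{LinGQ}^k$, then replacing subqueries from the inside out gives $\mathsf{LinGQ}^+=\mathsf{LinGQ}^k$. The same holds for LinMQ. Both equalities are refuted by $\mathsf{Tree}_{3k+1}\in\mathsf{LinMQ}^+$. ∎

**Proof of Theorem 11.** Containment of a linear monadic Datalog query $P_1$ in a $\mathsf{LinMQ}^k$ query $P_2$ is $k$ExpSpace-hard [8, Theorem 18]. Let $M=\exists x.(\mathsf{mark}(x)\wedge\mathsf{Tree}(x))$, written over fresh predicates, and let

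$$Q=(P_1\wedge M)\vee P_2 .$$

By [8, Proposition 2], $Q$ can be written as an $\mathsf{MQ}^k$ query of polynomial size. If $P_1\sqsubseteq P_2$, then $Q\equiv P_2$, so $Q$ is linearizable.

Otherwise, fix an instance $\mathcal I_0$ over the old predicates and an answer $\mathbf a$ of $P_1$ that is not an answer of $P_2$. Let $\mathcal J$ be any instance over the fresh predicates. On the old predicates, the disjoint union $\mathcal I_0\uplus\mathcal J$ retracts onto $\mathcal I_0$, so $P_2(\mathbf a)$ remains false. Hence $Q(\mathbf a)$ holds in $\mathcal I_0\uplus\mathcal J$ exactly if $\mathcal J\models M$.

A linear program for $Q$ would now give one for $M$. Instantiate subsets of the variables of each rule with elements of $\mathcal I_0$ in all possible ways, record these elements in the names of the IDB predicates, and evaluate the EDB atoms that mention them or use an old predicate. The remaining variables range over $\mathcal J$, and the rules stay linear. This contradicts Lemma 12. Thus $Q$ is linearizable exactly if $P_1\sqsubseteq P_2$. ∎
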